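# A Computational Separation Between Hard and Three-Way Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we show that three-way clustering has a computational advantage over hard clustering. We combine Kleinberg's Consistency axiom with a tolerance axiom: a partition must be recovered when, at each object, the number of misleading distances is a small fraction of the size of its cluster. Hard clustering algorithms satisfying both axioms exist. We prove that none runs in polynomial time, unless 3SAT with $m$ clauses can be decided in randomized time $2^{m^{3/4}\operatorname{polylog} m}$. The result does not use Scale Invariance, and it holds even when the number of clusters is given. In contrast, we construct a polynomial-time three-way algorithm that is consistent, tolerates every fraction below $1/4$, and makes at most a constant times the optimal number of mistakes, even when each undecided pair counts as a mistake. We also give a nearly linear lower bound on the number of objects that such an algorithm must sometimes leave in fringe regions.

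**Keywords:** Three-way clustering · Rough clustering · Clustering axioms · Computational complexity

## 1 Introduction

The axiomatic study of clustering asks which desirable properties a single method can have at once. Kleinberg [16] proved that Scale Invariance, Richness and Consistency are incompatible, and several ways around his theorem have since been found. One can fix the scale [16] or the number of clusters [26], axiomatize quality measures [6], weaken Consistency [11,22], work with unweighted graphs [24], or return a hierarchy [18]. Robustness has also been studied from this perspective [1,2].

These results concern which clustering functions exist, whatever their cost. The familiar consistent methods, however, show a pattern. Single linkage is fast, but one wrong distance can destroy its output. Exact minimization of a sum over pairs resists errors, but is NP-hard.

Campagner and Ciucci [8] met a similar pattern when they extended the axioms to *three-way clustering* [19,25], where a cluster has a core of certain members and a fringe of possible ones. The algorithm they designed for Consistency takes exponential time, and their efficient algorithm violates Consistency. They read this as a trade-off, and asked whether approximation could remove the exponential cost. Their comparison raises two general questions. Is such a trade-off unavoidable? Do fringes make possible anything that a hard algorithm cannot do, once it is given the scale or the number of clusters?

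In this article, we show that the trade-off is unavoidable for hard clustering, under a hypothesis on the complexity of 3SAT, and that fringes remove it. The lower bound assumes no objective function and no particular form of algorithm. To our knowledge, it is the first computational impossibility theorem for Consistency and noise tolerance. In Sect. 2, we recall the background. In Sect. 3, we state the axioms, construct the three-way algorithm (Theorem 3), prove the impossibility theorem (Theorem 4), and examine its scope. In Sect. 4, we list open problems.

## 2 Background

### 2.1 Axioms for Hard Clustering

Let $X=\{1,\dots,n\}$. A *distance* is a symmetric function $d:X\times X\to\mathbb R_{\ge0}$ vanishing exactly on the diagonal. A *hard clustering algorithm* $c$ maps distances to partitions of $X$. A *$k$-clustering algorithm* also receives $k$ and returns exactly $k$ clusters. Clustering algorithms are deterministic and defined for every $n$.

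We write $\pi(x)$ for the cluster of $x$ in a partition $\pi$, and $E(\pi)$ for the set of unordered pairs of distinct objects that share a cluster. Graphs are identified with their edge sets.

**Axiom 1 (Scale Invariance).** *$c(ad)=c(d)$ for all $d$ and all $a>0$.*

**Axiom 2 (Richness).** *Every partition is an output of $c$.*

**Axiom 3 (Consistency).** *Call $d'$ a $\pi$-transformation of $d$ if $d'\le d$ on $E(\pi)$ and $d'\ge d$ on all other pairs. If $c(d)=\pi$, then $c(d')=\pi$ for every such $d'$.*

**Theorem 1 ([16]).** *For $n\ge2$, Axioms 1–3 are incompatible. In fact, under Axioms 1 and 3, no output properly refines another.*

### 2.2 Three-Way Clustering

As in [7,8], a *three-way clustering* is an orthopartition, that is, a family $\mathcal O$ of clusters $(Core_i,Fringe_i)$ such that:

(O1) the cores are disjoint from each other and from all fringes;

(O2) the cores and fringes cover $X$;

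(O3) an object in a fringe lies in at least two fringes.

Cores may be empty, as in rough clustering. A partition is a three-way clustering with empty fringes. A *resolution* of $\mathcal O$ is a partition obtained by assigning each fringe object to one of its clusters.

A pair of objects is *joined* if both lie in one core, *separated* if no set $Core_i\cup Fringe_i$ contains both, and *undecided* otherwise.

### 2.3 Complexity Background

We use the randomized form of the *Almost-Exponential Time Hypothesis*: for no $\gamma>0$ can 3SAT with $m$ clauses be decided with bounded error in time $O(2^{m^{1-\gamma}})$. The 2026 revision of [21] adopts its deterministic form in place of the stronger Exponential Time Hypothesis, which it reports as refuted.

We need two unconditional results. The first combines Dinur's PCP theorem [13] with a construction of Manurangsi; see Theorem 6, Eq. (1) and Lemma 9 in the revised version of [21].

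**Theorem 2 ([13,21]).** *There are constants $C_0$ and $\lambda\in(0,1]$ with the following property. Given a 3SAT formula with $m$ clauses, one can compute in polynomial time an equisatisfiable formula with $\nu\le m\operatorname{polylog}m$ variables. From it and any integer $\ell\in[C_0\nu^{3/4},\nu/2]$, one can build in time $2^{O(\ell\log\nu)}$ a graph on $2^\ell M$ vertices, where $M=\binom\nu\ell$, such that:*

1. *if the formula is satisfiable, the graph has a clique of size $M$;*
2. *otherwise, for every $t\ge1$, it has at most $2^{4\nu}(2^{-\lambda\ell^2/\nu}M)^{2t}$ copies of the complete bipartite graph $K_{t,t}$.*

The second is the Kővári–Sós–Turán bound [17]: a graph on $b$ vertices with no subgraph $K_{t,t}$ has average degree at most
$$(t-1)^{1/t}b^{1-1/t}+t-1. \tag{1}$$
For $b\ge2^t$, this is at most $3b^{1-1/t}$.

## 3 Computational Theory of Three-Way Clustering

### 3.1 The Axioms

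We first make explicit how Consistency applies to a three-way output: strengthening the evidence for its decisions must leave the whole output unchanged.

**Axiom $3_{tw}$ (Consistency).** *Call $d'$ an $\mathcal O$-transformation of $d$ if $d'\le d$ on joined pairs, $d'\ge d$ on separated pairs, and $d'=d$ on undecided pairs. If $c(d)=\mathcal O$, then $c(d')=\mathcal O$ for every such $d'$.*

On hard outputs this is Axiom 3. It also covers the changes to pairs of core objects considered in [8].

We now fix a unit of length. A pair is *near* if its distance is at most 1, and *far* otherwise. Let $G_d$ be the graph of near pairs, and let $N[x]$ consist of $x$ and its neighbors. Conversely, a graph $G$ defines a metric $d_G$, equal to 1 on edges and 2 on non-edges.

**Definition 1.** A non-empty set $K$ is *$\varepsilon$-clean* if $|N[x]\,\triangle\,K|\le\varepsilon|K|$ for all $x\in K$. A partition is $\varepsilon$-clean if all its clusters are.

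This is a variant of the clean clusters of Bansal, Blum and Chawla [5].

**Axiom 4 ($\varepsilon$-Tolerance).** *If $\pi$ is $\varepsilon$-clean in $G_d$, then $c(d)=\pi$. For a $k$-clustering algorithm, this is required only when $\pi$ has $k$ clusters.*

Tolerance is a robust form of Richness, and it forbids fringes on clean data. It cannot hold in general for $\varepsilon=1/3$: if two cliques of size $3a$ are connected by an $a$-regular bipartite graph, then both cliques and their union are $1/3$-clean.

Our lower bounds need only *weak $\varepsilon$-tolerance*, which is Axiom 4 restricted to the metrics $d_G$ and to partitions into cliques of $G$.

An algorithm could satisfy these axioms by deciding nothing whenever no clean partition exists. The next axiom excludes this.

**Definition 2.** The *cost* of $\mathcal O$ on $G$ is the number of pairs that are joined but far, separated but near, or undecided. The least cost of a partition is denoted $\mathrm{OPT}(G)$.

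**Axiom 5 ($\alpha$-Accuracy).** *For every $d$, the cost of $c(d)$ on $G_d$ is at most $\alpha\cdot\mathrm{OPT}(G_d)$.*

For partitions, the cost is the correlation clustering objective [5]. No resolution of $\mathcal O$ costs more than $\mathcal O$, so fringes give no advantage with respect to Accuracy alone.

**Remark.** *Fixing a unit is necessary when $k$ is not given. The proof of Theorem 1 uses only two inputs with hard outputs, so it also applies under Axiom $3_{tw}$. For the same reason, the Almost Richness axiom of [8], which requires every non-trivial partition as an output, conflicts with Axioms 1 and $3_{tw}$ when $n\ge4$. Thus the existence theorem of [8] does not hold under this reading of Consistency, and we do not use it.*

### 3.2 An Efficient Three-Way Algorithm

For a graph $G$, consider the standard linear relaxation of the cost [10]: minimize
$$L_G(z)=\sum_{xy\in G}z(x,y)+\sum_{xy\notin G}\bigl(1-z(x,y)\bigr) \tag{2}$$
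over pseudometrics $z$ on $X$ with values in $[0,1]$. Its minimum is at most $\mathrm{OPT}(G)$.

Let $P$ be the set of pairs on which *every* optimal $z$ equals 0, and $Q$ the set on which every optimal $z$ equals 1. By the triangle inequality, $P$ defines an equivalence relation, and membership of $xy$ in $Q$ depends only on the classes of $x$ and $y$. For a class $K$, put
$$B(K)=\{y\notin K: xy\notin Q\text{ for }x\in K\}.$$

**Algorithm 1.** Three-way clustering from the optimal face

```
Require: a distance d
  G := graph of near pairs
  Compute P and Q from the linear program (2)
  for each class K of P with |B(K)| < |K| do
      output the cluster (K, B(K))
  U := the objects lying in none of these cores
  for each pair xy in G \ Q with x, y in U do
      output the cluster (∅, {x, y})
  for each x in U do
      output the cluster (∅, {x})
```

The output resembles the preclustering of Cohen-Addad, Lee, Li and Newman [12], which also leaves $O(\mathrm{OPT})$ pairs undecided. Here we obtain Consistency as well, by reading the decisions from the optimal face. The stability of convex relaxations under helpful changes of the input goes back to Feige and Kilian [15].

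**Theorem 3.** *Algorithm 1 returns a three-way clustering in polynomial time. It is consistent, $\varepsilon$-tolerant for every $\varepsilon<1/4$, and $647$-accurate.*

We first show that a clean set controls the optimal solutions, whatever the rest of the graph is.

**Lemma 1.** *Let $K$ be $\beta$-clean with $\beta<1/4$, and let $z$ be optimal. Then $z=0$ within $K$. Moreover, if $y\notin K$ has at most $|K|/4$ neighbors in $K$, then $z(x,y)=1$ for all $x\in K$.*

*Proof.* Put $\kappa=|K|$, and let $S$ be the sum of $z$ over the unordered pairs in $K$. Choose $w\in K$ uniformly, and let $z^w$ be the pseudometric obtained by moving every object of $K$ to the position of $w$.

Let $G_0$ be obtained from $G$ by making $K$ an isolated clique. For each $y\notin K$, the move preserves $\sum_{x\in K}z(x,y)$ in expectation. So it changes $L_{G_0}$ by $-S$ in expectation.

Up to a constant, $L_G-L_{G_0}$ is a sum of terms $\pm2z(x,y)$ over $G\,\triangle\,G_0$, and each $x\in K$ occurs in at most $\beta\kappa$ terms. By the triangle inequality, the move changes this sum by at most $2\beta\kappa\sum_{x\in K}z(x,w)$, whose expectation is $4\beta S$. Optimality gives $(4\beta-1)S\ge0$, so $S=0$.

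Now let $r(y)$ be the common value of $z(x,y)$ for $x\in K$, and let $a(y)$ be the number of neighbors of $y$ in $K$. Put $W=\{y\notin K:r(y)<1\}$. Add a small $\delta>0$ to all distances between $K$ and its complement, truncating at 1. This is feasible, and changes $L_G$ by $\delta\sum_{y\in W}(2a(y)-\kappa)$. Since $\sum_{y\notin K}a(y)\le\beta\kappa^2$, optimality gives $|W|\le2\beta\kappa$.

Suppose that some $y\in W$ has $a(y)\le\kappa/4$. Let
$$I=\{w\ne y: z(y,w)+r(w)=r(y)\}.$$
Then $K\subseteq I\subseteq K\cup W$. Increase $z(y,w)$ by $\delta$ for all $w\in I$. We claim that this is feasible for small $\delta$.

The increased values were at most $r(y)<1$. The only triangle inequalities at risk have the form $z(y,w)\le z(y,v)+z(v,w)$, with $w\in I$ and $v\notin I\cup\{y\}$. These are strict, because equality would give
$$r(y)\le z(y,v)+r(v)\le z(y,v)+z(v,w)+r(w)=r(y),$$
and hence $v\in I$. This proves the claim.

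The objective changes by at most $\delta(2a(y)-\kappa+|W|)\le\delta\kappa(2\beta-1/2)<0$, a contradiction. $\square$

*Proof of Theorem 3.* The sets $P$ and $Q$ are found by maximizing and minimizing each coordinate over the optimal face. This takes $O(n^2)$ linear programs of polynomial size.

*Validity.* If $B(K)$ meets a class $K'$, then $K'\subseteq B(K)$ and $K\subseteq B(K')$. So $K$ and $K'$ cannot both be cores, which gives (O1). Property (O2) is immediate.

For (O3), let $x\in U$, and suppose that every near pair at $x$ is in $Q$. In an optimal solution, raising all distances from $x$ to 1 is feasible, and lowers the objective unless they already equal 1. Then $\{x\}$ is a class with $B(\{x\})=\emptyset$, contradicting $x\in U$. Hence there is a pair $xy\in G\setminus Q$. Besides $(\emptyset,\{x\})$, the object $x$ therefore lies in $(\emptyset,\{x,y\})$ or in the fringe of the core containing $y$.

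*Consistency.* Joined pairs belong to $P$, and separated near pairs belong to $Q$. So an $\mathcal O$-transformation turns $G$ into a graph $G'$ by adding pairs of $P$ inside cores and deleting pairs of $Q$. If $j$ pairs change, then
$$L_{G'}(z)-L_G(z)=\sum_{xy\text{ added}}(2z(x,y)-1)+\sum_{xy\text{ deleted}}(1-2z(x,y))\ge-j,$$
with equality for every $z$ that is optimal for $G$. Thus $G$ and $G'$ have the same optimal solutions, and hence the same $P$, $Q$, cores and sets $B(K)$. The graph $G\setminus Q$ is also unchanged within $U$, so the output is the same.

*Tolerance.* Let $\pi$ be $\varepsilon$-clean and $z$ optimal. By Lemma 1, $z$ vanishes within clusters. If $K\ne K'$ are clusters with $|K|\le|K'|$, each object of $K$ has at most $\varepsilon|K|\le|K'|/4$ neighbors in $K'$. So $z=1$ between them, and the output is $\pi$.

*Accuracy.* Write $\mathrm{OPT}=\mathrm{OPT}(G)$. Each pair in $P\setminus G$ or $Q\cap G$ contributes 1 to the minimum of (2). So there are at most $\mathrm{OPT}$ such pairs, and they include all wrongly decided pairs. It remains to count undecided pairs.

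Fix an optimal partition $\pi^*$ and put $e(x)=|N[x]\,\triangle\,\pi^*(x)|$, so that $\sum_xe(x)=2\,\mathrm{OPT}$. For $C\in\pi^*$, let
$$R_C=\{x\in C:e(x)\le|C|/10\}.$$
Call $C$ *good* if $|R_C|\ge9|C|/10$. Call an object *regular* if it lies in $R_C$ for a good $C$.

For good $C$, the set $R_C$ is $2/9$-clean. Let $A_C$ be the set of objects outside $R_C$ with more than $|R_C|/4$ neighbors in it. Counting the edges leaving $R_C$ gives $|A_C|\le8|R_C|/9$. By Lemma 1, $R_C$ lies in a class $K$ with $K\cup B(K)\subseteq R_C\cup A_C$. Hence $K$ is a core, and its cluster contains at most $2|A_C||R_C|$ undecided pairs.

An object $y\in A_C\cap C$ has $e(y)>|R_C|/10$. An object of $A_C\setminus C$ contributes more than $|R_C|/4$ to $\sum_{x\in R_C}e(x)$. Therefore $|A_C||R_C|\le10\sum_{x\in C}e(x)$. In total, clusters whose cores contain regular objects account for at most $40\,\mathrm{OPT}$ undecided pairs.

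An irregular object $x$ of a good cluster $C$ has $|C|<10e(x)$. A cluster $C$ that is not good has $|C|^2<100\sum_{x\in C}e(x)$. Consequently,
$$\sum_{x\text{ irregular}}|\pi^*(x)|\le200\,\mathrm{OPT}.$$
At most $\mathrm{OPT}$ near pairs cross $\pi^*$, so at most $201\,\mathrm{OPT}$ near pairs have an irregular endpoint. Hence at most $202\,\mathrm{OPT}$ pairs of $G\cup P$ have one.

These include the pairs within the remaining cores, and the pairs output as clusters in $U$. The cluster of a remaining core $K$ has at most $\binom{2|K|-1}2-\binom{|K|}2\le3\binom{|K|}2$ undecided pairs. The total cost is thus at most $(1+40+3\cdot202)\,\mathrm{OPT}=647\,\mathrm{OPT}$. $\square$

*Example 1.* Take two cliques $K,K'$ of the same size, at least 5. If a single edge connects them, single linkage at threshold 1 merges them, whereas Algorithm 1 returns $\{K,K'\}$. If instead one extra object $y$ is near every other object, Algorithm 1 returns the cores $K$ and $K'$, with $y$ in both fringes.

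**Remark.** *Scale Invariance can be restored by giving up one object $x_0$. Run Algorithm 1 on $X\setminus\{x_0\}$ with unit $d(x_0,x_1)$, for a fixed $x_1$. Then put $x_0$ in every fringe and add the cluster $(\emptyset,\{x_0\})$. The pair $x_0x_1$ is undecided, so the unit is preserved by $\mathcal O$-transformations. The resulting algorithm is scale invariant and consistent, and the other guarantees hold on $X\setminus\{x_0\}$ in that unit.*

### 3.3 An Impossibility Theorem for Hard Clustering

We now show that the fringes of Algorithm 1 cannot be removed, even if its guarantees are greatly weakened.

**Theorem 4.** *Fix a rational $\eta\in(0,1)$, and put $\varepsilon(n)=2^{-(\log_2 n)^{1-\eta}}$. Suppose that some polynomial-time algorithm is, for all large $n$, one of the following:*

*(a) a consistent, weakly $\varepsilon(n)$-tolerant hard clustering algorithm;*

*(b) a consistent, weakly $\varepsilon(n)$-tolerant $k$-clustering algorithm, with $k$ part of the input;*

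*(c) a consistent, $1/\varepsilon(n)$-accurate three-way algorithm whose outputs have at most $n^{1-\eta}$ fringe objects.*

*Then 3SAT can be decided with bounded error in time $2^{m^{1-\eta/5}\operatorname{polylog}m}$, contrary to the hypothesis of Sect. 2.3. If $\varepsilon(n)$ is replaced by a positive constant, the time is $2^{m^{3/4}\operatorname{polylog}m}$.*

Case (c) includes accurate hard algorithms.

The idea is that a hard answer on an ambiguous input commits the algorithm on many other inputs, some of which are clean. To avoid a contradiction, the algorithm has to find a large dense subgraph. This style of argument has precedents in the hardness of truthful mechanisms [14], and the next notion is related to certified solutions [20].

**Definition 3.** A partition $\sigma$ is an *$\varepsilon$-rival* of $\pi$ in $G$ if:

(V1) $E(\sigma)\subseteq E(\pi)\cup G$;

(V2) each $x$ has at most $\varepsilon|\sigma(x)|$ neighbors in $\pi(x)\setminus\sigma(x)$.

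**Lemma 2.** *If $c$ is consistent and weakly $\varepsilon$-tolerant, then $\pi=c(d_G)$ has no $\varepsilon$-rival other than itself. For a $k$-clustering algorithm, the same holds among partitions with $k$ clusters.*

*Proof.* For a rival $\sigma$, put $G'=E(\sigma)\cup(G\cap E(\pi))$. By (V1), $d_{G'}$ is a $\pi$-transformation of $d_G$, so $c(d_{G'})=\pi$. By (V2), $\sigma$ is an $\varepsilon$-clean partition of $G'$ into cliques, so $c(d_{G'})=\sigma$. $\square$

Fix $0<\varepsilon\le1/2$ and an integer $s\ge2/\varepsilon$. Call a vertex set $D$ *dense* if $|D|\ge s$ and it induces a graph of average degree greater than $\varepsilon^2|D|/8$. The next two lemmas produce rivals, by splitting large clusters and by regrouping small ones.

**Lemma 3.** *If $|D|\ge s$ and $D$ is not dense, then $D$ splits into non-empty sets $D_1,D_2$ such that each vertex of $D_i$ has at most $\varepsilon|D_i|$ neighbors in the other set.*

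*Proof.* Let $D_1$ consist of the $a=\lfloor\varepsilon|D|/2\rfloor\ge\varepsilon|D|/4$ vertices of least degree within $D$. As $a\le|D|/2$, their degrees are at most twice the average, hence at most $\varepsilon^2|D|/4\le\varepsilon a$. A vertex of $D_2=D\setminus D_1$ has at most $a\le\varepsilon|D_2|$ neighbors in $D_1$. $\square$

**Lemma 4.** *Let the vertices be partitioned into $\theta'$ cliques. Among any $8s\theta'/\varepsilon$ or more disjoint non-empty sets of size at most $8s$, there is a non-empty subfamily $\mathcal F$ whose union meets each clique in either no vertices or at least $8s/\varepsilon$ vertices. This union meets fewer than $|\mathcal F|$ cliques.*

*Proof.* While some clique meets the union in a positive number of vertices smaller than $8s/\varepsilon$, discard all sets meeting that clique. Each clique is treated at most once, and causes fewer than $8s/\varepsilon$ removals. So some set survives. The final union has at most $8s|\mathcal F|$ vertices, and therefore meets at most $\varepsilon|\mathcal F|$ cliques. $\square$

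The following result makes no assumption on running time.

**Theorem 5.** *Let $H$ be a graph on $h$ vertices that can be partitioned into $\theta$ cliques, where*
$$h\ge128s^2\theta/\varepsilon. \tag{3}$$
*Let $G$ consist of $T$ disjoint copies of $H$, and let $c$ be consistent.*

*(a) If $c$ is hard and weakly $\varepsilon$-tolerant, then $c(d_G)$ has a dense cluster.*

*(b) If $c$ is a weakly $\varepsilon$-tolerant $k$-clustering algorithm, $T=4sh$ and $k=h^2$, then some output cluster meets some copy of $H$ in a dense set.*

*(c) If $c$ is three-way and $1/\varepsilon$-accurate, and $c(d_G)$ has at most $T$ fringe objects, then it has a dense core.*

*Proof.* Put $n=Th$. Partition each copy into $\theta$ cliques, and call these $T\theta$ sets the *hidden cliques*. In each case, suppose that the conclusion fails.

(a) Let $\pi=c(d_G)$. Splitting a cluster by Lemma 3 would give a different rival, so all clusters have size less than $s$. There are then more than $Th/s\ge8sT\theta/\varepsilon$ clusters, and Lemma 4 gives a family $\mathcal F$.

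Regroup the objects of $\bigcup\mathcal F$ according to their hidden cliques. Condition (V1) holds because the new clusters are cliques. Condition (V2) holds because each moved object goes from a cluster of size at most $8s$ to one of size at least $8s/\varepsilon$. This rival has fewer clusters than $\pi$, contradicting Lemma 2.

(b) Let $\pi$ be the output. We must now balance the two operations so that exactly $k$ clusters remain.

A *piece* is a non-empty intersection of a cluster with a copy of $H$. It is *large* if it has at least $s$ objects. For a cluster $C$, let $p(C)$ be its number of pieces plus its number of large pieces. We can cut $C$ into any number of parts between 1 and $p(C)$ while respecting (V2). Indeed, we first detach its pieces one at a time, which cuts no edge, and then split its large pieces one at a time by Lemma 3.

We claim that $\sum_C(p(C)-1)\ge h$. This is clear if there are at least $h$ large pieces. Otherwise, at least $T-h$ copies contain no large piece, so the number of pieces is at least
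$$(T-h)h/s\ge3h^2\ge k+h.$$
This proves the claim. We can therefore *reserve* at most $h$ clusters whose cutting can raise the number of clusters by any amount from 1 to $h$.

Since $n=4sk$, fewer than $k/2$ clusters have more than $8s$ objects. So at least $k/2-h\ge k/4$ unreserved clusters have size at most $8s$. By (3), $k/4\ge8sT\theta/\varepsilon$. Apply Lemma 4 to these clusters, obtaining $\mathcal F$.

For $0\le j\le T$, form $\sigma_j$ from $\pi$ by taking the objects of $\bigcup\mathcal F$ in the first $j$ copies and regrouping them by hidden clique. Emptied clusters are dropped. Moved objects satisfy (V2) as in (a). An object left behind has no moved neighbor, since all moved objects lie in other copies. Thus each $\sigma_j$ satisfies (V1) and (V2).

We have $|\sigma_0|=k$ and $|\sigma_T|<k$. At step $j$, at most $h$ clusters disappear, since each of them meets copy $j$. So the first $j$ with $|\sigma_j|<k$ has $1\le k-|\sigma_j|\le h$. Cut the reserved clusters to make up this deficit exactly. The result is a rival with $k$ clusters, and it differs from $\pi$ because a reserved cluster has been cut. This contradicts Lemma 2.

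(c) Let $\mathcal O=c(d_G)$, and let $Y$ be the set of its core objects. Let $\pi$ partition $Y$ by cores, and let $\sigma$ partition $Y$ by hidden cliques. Let $G'$ consist of $E(\sigma)$, of $G\cap E(\pi)$, and of all edges of $G$ with an endpoint outside $Y$.

The graph $G'$ arises from $G$ by deleting edges between different cores. These pairs are separated, so $c(d_{G'})=\mathcal O$.

Put $b=|G\cap E(\pi)|$ and $u=|E(\sigma)\cup E(\pi)|$. On $G'$, the pairs of $E(\pi)\setminus G$ are joined but far, and those of $E(\sigma)\setminus E(\pi)$ are separated but near. So $\mathcal O$ costs at least $u-b$. The partition $\sigma$, with the fringe objects added as singletons, costs at most $b+Th=b+n$. Accuracy therefore gives
$$u\le(2b+n)/\varepsilon.$$

Cores of size less than $s$ contribute at most $ns/2$ to $b$. Any other core $C$ is not dense, and contributes at most $\varepsilon^2|C|^2/16\le\frac{\varepsilon^2}4\binom{|C|}2$. Hence $b\le ns/2+\varepsilon^2u/4$. Substituting gives $u\le4ns/\varepsilon$.

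On the other hand, $|Y|\ge n-T\ge n/2$. By convexity and (3),
$$u\ge|E(\sigma)|\ge\frac{|Y|}2\left(\frac{|Y|}{T\theta}-1\right)\ge\frac n4\left(\frac{64s^2}\varepsilon-1\right)>\frac{4ns}\varepsilon,$$
a contradiction. $\square$

Theorem 2 supplies one large clique, whereas Theorem 5 needs a partition into few cliques. We bridge this gap using lines with directions on the moment curve, as in Wenger's graphs [23].

**Lemma 5.** *Let $q\ge5$ be prime, and let $\Gamma$ be a graph on $\mathbb F_q$ with clique number $\omega$. In time polynomial in $q$, one can build a graph $H$ on $h=q^4$ vertices such that:*

1. *$H$ can be partitioned into at most $2h\ln q/\omega$ cliques;*
2. *every clique of $H$, and every subgraph $K_{t,t}$ with $t\ge3$, lies in one of an explicit family of induced copies of $\Gamma$.*

*Proof.* For $a\in\mathbb F_q$, put $v_a=(1,a,a^2,a^3)$. Any four of these vectors are linearly independent. Join distinct points $x,y\in\mathbb F_q^4$ if, for some $a$, the difference $y-x$ is a multiple of $v_a$ and $\{x_1+a,y_1+a\}\in\Gamma$. By a *line* we mean an affine line with some direction $v_a$. Each line induces a copy of $\Gamma$.

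Let $\Omega$ be a largest clique of $\Gamma$, and choose $\lceil q\ln q/\omega\rceil$ values of $a$ independently and uniformly. A given element of $\mathbb F_q$ misses all the translates $\Omega-a$ with probability less than $1/q$. So for some choice, the translates cover $\mathbb F_q$.

For each chosen $a$, each of the $q^3$ lines of direction $v_a$ contains a clique formed by its points with $x_1+a\in\Omega$. These cliques cover $H$, and removing overlaps proves the first claim.

If $w$ is a common neighbor of distinct points $x,y$, then $y-x=(w-x)+(y-w)$ expresses $y-x$ through at most two of the vectors $v_a$. By independence, such an expression is unique. Hence, if $x,y$ lie on a line, all their common neighbors lie on it. If they do not, they have at most two common neighbors.

It follows that every clique lies on a line. In a $K_{t,t}$ with $t\ge3$, two vertices of one side must lie on a line, which then contains the other side. Applying the same argument to two vertices of that side puts the whole subgraph on the line. $\square$

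*Proof of Theorem 4.* Apply Theorem 2 to the given formula. We may assume that $\nu$ is large. Put
$$\ell=\lceil\nu^{1-\eta/5}\rceil,\qquad g=\lambda\ell^2/\nu,\qquad t=\lceil5\nu/g\rceil\ge3.$$
Following the subsampling idea of [9], keep each vertex independently with probability $2^{g/2}/M$. This is at most 1, since $M\ge2^\ell$ and $g\le\ell$.

If the formula is satisfiable, Chebyshev's inequality shows that a clique of size at least $2^{g/2-1}$ survives with probability $1-o(1)$. If it is unsatisfiable, the expected number of surviving copies of $K_{t,t}$ is at most $2^{4\nu-gt}\le2^{-\nu}$.

Choose a prime $q\in(2^\ell M,2^{\ell+1}M]$. Pad the sampled graph with isolated vertices to size $q$, and let $H$ be given by Lemma 5. Then $\log h=O(\ell\log\nu)$.

Put $n_0=h^{\lceil1/\eta\rceil+2}$. Let $\varepsilon$ be a power of 2 in $[\varepsilon(n_0)/4,\varepsilon(n_0)]$, and put $s=(24/\varepsilon^2)^t$. We have
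$$t=O(\nu^{2\eta/5}),\qquad \log(1/\varepsilon)=O(\nu^{1-\eta}),\qquad g=\Theta(\nu^{1-2\eta/5}).$$
Thus $\log s=O(\nu^{1-3\eta/5})=o(g)$. For large $\nu$, it follows that
$$4s\le h\qquad\text{and}\qquad\frac{2^{g/2}}{4\ln q}\ge\frac{128s^2}\varepsilon. \tag{4}$$

Let $G$ consist of $T$ copies of $H$. In case (a), take $T=1$. In case (b), take $T=4sh$ and $k=h^2$. In case (c), take $T=h^{\lceil1/\eta\rceil}$, so that $n=Th$ satisfies $n^{1-\eta}\le T$. In each case $n\le n_0$, so $\varepsilon\le\varepsilon(n)$ and the algorithm has its guarantee with parameter $\varepsilon$.

Run the algorithm on $d_G$. Accept if some output cluster or core, or its intersection with a copy of $H$, is dense.

If the large clique survived, Lemma 5 and (4) give (3), and we accept by Theorem 5. If no $K_{t,t}$ survived, then $G$ contains none, by Lemma 5. By (1), every set of $b\ge s$ vertices then induces average degree at most $3b^{1-1/t}\le\varepsilon^2b/8$. So no set is dense, and we reject.

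The running time is $\operatorname{poly}(m)+2^{O(\ell\log\nu)}$, as required.

For a constant $\varepsilon$, which we may decrease to a power of 2 at most $1/2$, take $\ell=\lceil C\nu^{3/4}\rceil$ instead. Then $g\ge\lambda C^2\sqrt\nu$ and $t\le5\sqrt\nu/(\lambda C^2)+1$. So (4) holds for a large enough constant $C$, and the rest is unchanged. $\square$

### 3.4 Scope of the Separation

We first verify that the obstruction in Theorem 4 is purely computational.

**Proposition 1.** *For $\varepsilon<1/4$, any two of Consistency, $\varepsilon$-Tolerance and polynomial time are achieved by a hard algorithm, whether or not $k$ is given.*

*Proof.* Single linkage is consistent and efficient [16]. A fixed resolution of the output of Algorithm 1 is tolerant and efficient. If $k$ is given and the resolution does not have $k$ clusters, return any $k$-partition instead.

Finally, return the first partition of least cost in a fixed order, restricting to $k$-partitions when $k$ is given. If the output is $\pi$, a $\pi$-transformation that changes $j$ pairs of the graph lowers the cost of $\pi$ by $j$, and every other cost by at most $j$. So this rule is consistent, as is known for objectives of this kind [16,24]. It is tolerant because, by the proof of Theorem 3, a clean partition is the unique optimum of (2). $\square$

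The noise level in Theorem 4 tends to zero, but only as $n^{-o(1)}$. The next result shows that it cannot be lowered to $1/(3\sqrt n)$. It also shows that the difficulty comes from clusters of different sizes, since the noise allowed in a large cluster can look like a small cluster. The algorithm uses shared neighbors, as does robust linkage [4].

**Proposition 2.** *For every integer $\tau\ge0$, there is a consistent hard algorithm, with running time polynomial in $n$ uniformly in $\tau$, that returns $\pi$ whenever:*

1. *$|N[x]\,\triangle\,\pi(x)|\le\tau$ for every $x$;*
2. *each cluster is an isolated clique or has more than $4\tau$ objects.*

*For $\tau=\lfloor\sqrt n/3\rfloor$, it is $1/(3\sqrt n)$-tolerant.*

*Proof.* Within a set $S$, link $x$ and $y$ when $|N[x]\cap N[y]\cap S|>2\tau$. Call $S$ *rigid* if these links connect it. Rigidity depends only on the edges within $S$, and is preserved by adding edges. The union of two intersecting rigid sets is rigid, so the maximal rigid sets form a partition $\Phi(G)$. It is computed from $\{X\}$ by repeatedly splitting each set into the components of its links.

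Start from the partition $\rho_0$ into singletons, and put $\rho_{i+1}=\Phi(G\cup E(\rho_i))$. By monotonicity, these partitions become coarser, and they reach a limit $\rho$ within $n$ steps. Output its non-singleton blocks. Process the remaining objects in order, placing each in the first group of remaining objects to which it is fully adjacent, or else in a new group. Output these groups too.

The groups are cliques. So a transformation of the input with respect to the output yields a graph $G'$ with
$$G\cap E(\rho)\subseteq G'\subseteq G\cup E(\rho).$$
Let $\rho_i'$ be the iterates for $G'$. By induction, the first inclusion shows that $\rho_i$ refines $\rho_i'$, and the second shows that $\rho_i'$ refines $\rho$. So the limit is again $\rho$. Deleting edges between groups changes no placement in the last stage. This proves Consistency.

Now let $\pi$ satisfy the two conditions. Objects in different clusters have $|N[x]\cap N[y]|\le2\tau$, and this persists when pairs of $E(\pi)$ are added. So $\rho$ refines $\pi$. A cluster $C$ with more than $4\tau$ objects is rigid, because any two of its objects satisfy $|N[x]\cap N[y]\cap C|\ge|C|-2\tau$. An isolated clique is either rigid, or left as singletons and reassembled in the last stage. Hence the output is $\pi$.

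Finally, in a $1/(3\sqrt n)$-clean partition, the first condition holds with $\tau=\lfloor\sqrt n/3\rfloor$. Clusters with fewer than $3\sqrt n$ objects are isolated cliques, and the others have more than $4\tau$ objects. $\square$

If cluster diameters must be at most the unit, as in complete linkage, the complexity hypothesis can be weakened to $\mathrm P\ne\mathrm{NP}$.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time hard algorithm is consistent, is weakly $\varepsilon$-tolerant, and never joins a far pair.*

*Proof.* Given a graph with $N\ge5$ vertices and clique number $\omega$, pad it to a prime size $q\le2N$, apply Lemma 5, and run the algorithm on $d_H$. Theorem 5(a) applies to every integer $s$ with
$$2/\varepsilon\le s\le\sqrt{\varepsilon\omega/(256\ln q)}.$$
Hence the largest cluster has size $\Omega(\sqrt{\omega/\log N})$; this is trivial if there is no such $s$. That cluster is a clique, and by Lemma 5 it yields a clique of the same size in the given graph. We have approximated Maximum Clique within $O(\sqrt{N\log N})$. Approximating it within $N^{1-\gamma}$ is NP-hard for every $\gamma>0$ [27]. $\square$

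**Remark.** *One might replace Axiom $3_{tw}$ by the requirement that every resolution $\pi$ of $c(d)$ remain a resolution after any $\pi$-transformation. The proof of Lemma 2 then applies to each resolution, and so does Theorem 4(a). The efficiency of Algorithm 1 therefore depends on its making no commitment about undecided pairs.*

**Remark.** *Determinism matters in Theorem 4(c). The Pivot algorithm repeatedly removes the first remaining object together with its remaining neighbors. For each fixed order it is consistent, since a transformation leaves these successive neighborhoods unchanged. For a random order, its expected cost is at most $3\,\mathrm{OPT}$ [3]. Under our hypothesis, no efficient deterministic hard algorithm keeps both Consistency and a constant factor.*

## 4 Conclusion

In this article, we proved that Consistency and noise tolerance, although logically compatible, cannot be achieved together by an efficient hard clustering algorithm, unless 3SAT has much faster algorithms than are known. Giving the scale and the number of clusters does not help. Three-way clustering achieves both in polynomial time, with a number of mistakes and undecided pairs proportional to the optimum. Fringes thus have a computational role in addition to representing uncertainty. The following problems remain open:

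- Does Theorem 4(a) follow from $\mathrm P\ne\mathrm{NP}$ alone, or is there a consistent and tolerant hard algorithm running in quasi-polynomial time?
- Is $n^{-\gamma}$-Tolerance achievable by an efficient consistent hard algorithm for every $\gamma>0$? Proposition 2 settles $\gamma>1/2$, for large $n$.
- The number of clusters grows with $n$ in the proof of Theorem 4(b). What happens for fixed $k$, and in particular for $k=2$?
- What is the best constant in Theorem 3, and can the theorem be proved with all cores non-empty?

More generally, one may ask whether fuzzy, possibilistic and evidential clustering admit similar separations from hard clustering.

## References

1. Ackerman, M., Ben-David, S., Loker, D., Sabato, S.: Clustering oligarchies. In: Proc. AISTATS (2013)
2. Ackerman, M., Moore, J.: When is clustering perturbation robust? arXiv:1601.05900 (2016)
3. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: Ranking and clustering. J. ACM **55**(5) (2008)
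4. Balcan, M.F., Liang, Y., Gupta, P.: Robust hierarchical clustering. J. Mach. Learn. Res. **15** (2014)
5. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
6. Ben-David, S., Ackerman, M.: Measures of clustering quality: A working set of axioms for clustering. In: Proc. NIPS (2008)
7. Campagner, A., Ciucci, D.: Orthopartitions and soft clustering: Soft mutual information measures for clustering validation. Knowl. Based Syst. **180**, 51–61 (2019)
8. Campagner, A., Ciucci, D.: A formal learning theory for three-way clustering. In: SUM 2020. LNAI, vol. 12322, pp. 128–140. Springer (2020)
9. Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D., Trevisan, L.: From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In: Proc. FOCS (2017)
10. Charikar, M., Guruswami, V., Wirth, A.: Clustering with qualitative information. J. Comput. Syst. Sci. **71**, 360–383 (2005)
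11. Cohen-Addad, V., Kanade, V., Mallmann-Trenn, F.: Clustering redemption: Beyond the impossibility of Kleinberg's axioms. In: Proc. NeurIPS (2018)
12. Cohen-Addad, V., Lee, E., Li, S., Newman, A.: Handling correlated rounding error via preclustering: A 1.73-approximation for correlation clustering. In: Proc. FOCS (2023). arXiv:2309.17243
13. Dinur, I.: The PCP theorem by gap amplification. J. ACM **54**(3) (2007)
14. Dobzinski, S., Vondrák, J.: The computational complexity of truthfulness in combinatorial auctions. In: Proc. ACM EC (2012)
15. Feige, U., Kilian, J.: Heuristics for semirandom graph problems. J. Comput. Syst. Sci. **63**, 639–671 (2001)
16. Kleinberg, J.: An impossibility theorem for clustering. In: Proc. NIPS, pp. 463–470 (2002)
17. Kővári, T., Sós, V.T., Turán, P.: On a problem of K. Zarankiewicz. Colloq. Math. **3**, 50–57 (1954)
18. Kuroda, D., Dreveton, M., Grossglauser, M., Thiran, P.: Hierarchical clustering can jointly satisfy richness, consistency, and scale invariance. arXiv:2609.11173 (2026)
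19. Lingras, P., West, C.: Interval set clustering of web users with rough k-means. J. Intell. Inf. Syst. **23**(1), 5–16 (2004)
20. Makarychev, K., Makarychev, Y.: Certified algorithms: Worst-case analysis and beyond. In: Proc. ITCS (2020)
21. Manurangsi, P.: Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. In: Proc. STOC (2017). Revised as: Almost-polynomial ratio Almost-ETH-hardness of approximating densest k-subgraph. arXiv:1611.05991 (October 2026)
22. Strazzeri, F., Sánchez-García, R.J.: Possibility results for graph clustering: A novel consistency axiom. Pattern Recogn. **128** (2022)
23. Wenger, R.: Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. J. Comb. Theory Ser. B **52**, 113–116 (1991)
24. Willson, J., Warnow, T.: Axioms for clustering simple unweighted graphs: No impossibility result. PLOS Complex Syst. (2024)
25. Yu, H.: A framework of three-way cluster analysis. In: IJCRS 2017. LNAI, vol. 10314, pp. 300–312. Springer (2017)
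26. Zadeh, R.B., Ben-David, S.: A uniqueness theorem for clustering. In: Proc. UAI, pp. 639–646 (2009)
27. Zuckerman, D.: Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory Comput. **3**, 103–128 (2007)
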